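# On the sign-preserving approximation of rough functions with two hidden layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Ryck, Mishra and Ray showed that the stencil selection of the essentially non-oscillatory (ENO) procedure is a deep ReLU network followed by a discontinuous output function. We ask whether the stability of ENO needs the discontinuity or the depth. For every order $p$ and every mesh, we construct a pure ReLU network with two hidden layers of width less than $4p$ that has the sign property. Its jumps never exceed those of the data, whereas ENO can amplify them exponentially in $p$. If any amplification factor larger than one is allowed, the network keeps full order up to a discontinuity. One hidden layer does not suffice. We also prove that the ENO stencil selection itself can be computed with one hidden layer if and only if $p\le4$.

## 1. Introduction

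Solutions of hyperbolic conservation laws contain shocks, and images contain edges. A procedure that recovers such functions from discrete data has to be accurate where they are smooth and stable where they are not. Linear procedures of high order fail the second requirement, so the procedure must adapt to the data.

The ENO procedure [12] does so by choosing its stencil. Fjordholm, Mishra and Tadmor [10] proved that it has the *sign property*: at each cell interface, the jump of the reconstruction has the sign of the jump of the data. This property underlies the entropy stable TeCNO schemes [9]. For reconstruction of order $q\ge2$ on a uniform mesh, they bound the ratio of the two jumps by the sharp constant
$$C_q=\frac{2^{q-1}}{q!}\sum_{k=0}^{q-1}k!\,(q-1-k)!\ \ge\ \frac{2^q}{q}.\tag{1.1}$$

Few other reconstructions have the sign property. The account in [4] lists the second-order minmod reconstruction, limited reconstructions of orders three and four, and the third-order SP-WENO scheme [11] with its variants. Among all these, only ENO has arbitrary order. One can also repair the sign afterwards, at the interfaces or in the numerical diffusion [1, 15]. Here we require, as for ENO, that each cell computes its own polynomial from the data that ENO uses.

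De Ryck, Mishra and Ray [7] wrote the ENO stencil selection of order $p$ as a ReLU network with at least $p$ hidden layers, followed by an argmax. For $p=3$ and $p=4$ they reduced this to one and three hidden layers. Since ENO is discontinuous, a *pure* ReLU network, with no output function, cannot reproduce the ENO interpolant. Pure networks that approximate it are discussed in [7, Remark 4.4] and [6].

This raises two questions. Can a pure ReLU network of arbitrary order have the sign property exactly? How many layers does ENO-like behaviour require? We prove the following results.

- For every order, every mesh and every $\lambda\ge1$, there is an explicit pure ReLU network with two hidden layers of width less than $4p$ that has the sign property with jump ratio at most $\lambda$ (Theorems 4.1 and 4.4). The choice $\lambda=1$ replaces (1.1) by the optimal constant $1$.
- On uniform meshes, the network amplifies the maximum norm by $O(\log p)$, while ENO can amplify it exponentially. For $\lambda>1$ it is essentially non-oscillatory and keeps full order up to a jump (Theorems 4.6 and 4.8).
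- No pure network with one hidden layer has these properties (Theorem 5.1).
- The ENO stencil selection needs exactly one hidden layer for $p=3,4$ and exactly two for every $p\ge5$ (Theorem 5.2).

The construction is short. One expands the leftmost and the rightmost ENO candidate in a particular basis and takes the minmod of corresponding coefficients.

## 2. ReLU neural networks

A ReLU network with $L$ hidden layers is a composition of $L+1$ affine maps, with $y\mapsto(y)_+=\max(y,0)$ applied componentwise between them. We call it *shallow* if $L=1$. Used as a classifier, a network with outputs $F_0,F_1,\dots$ returns the class $\min\operatorname{argmax}_rF_r$, as in [7]. A network used without such an output function is *pure*. Pure networks are Lipschitz continuous.

We use the following result only for the upper bound in Theorem 5.2.

**Theorem 2.1** ([3, Theorem 1], [16]). *Every continuous piecewise affine function on $\mathbb R^N$ with finitely many pieces is computed by a ReLU network with two hidden layers.*

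Our lower bounds start from a standard observation. Let $F(y)=c_0+\sum_kc_k(u_k\cdot y+\beta_k)_+$ be shallow. Since $(t)_+=\frac12(t+|t|)$, we have for every $y$ and all sufficiently small $\eta$ that
$$F(y+\eta)=F(y)+\ell_y(\eta)+e_y(\eta),\qquad e_y(\eta)=\frac12\sum_{k:\ u_k\cdot y+\beta_k=0}c_k|u_k\cdot\eta|,\tag{2.1}$$
where $\ell_y$ is linear and $e_y$ is even.

## 3. The ENO framework and a minmod procedure

### 3.1. ENO and the sign property

Let $\cdots<x_0<x_1<\cdots$ be an arbitrary mesh with data $f_j$, and let $I_i=[x_i,x_{i+1}]$. Fix $m\in\{1,2\}$ and an order $p>m$, and put $n=p-m$. For each $i$ we seek a polynomial $P_i$ of degree less than $p$ that interpolates the data at $x_i,\dots,x_{i+m-1}$. The two values of $m$ cover the usual settings.

- **Interpolation and cell averages ($m=2$).** The polynomial $P_i$ is the interpolant on $I_i$, as in [7]. If $f$ is a primitive of $v$, then $\bar v_i=f[x_i,x_{i+1}]$ are the cell averages of $v$, and $v_i=P_i'$ is a conservative reconstruction of order $q=p-1$. We put $\xi_i=x_{i+1}$, $\rho_i(x)=x-x_{i+1}$ and
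$$\delta_i=\bar v_{i+1}-\bar v_i,\qquad J_i=v_{i+1}(\xi_i)-v_i(\xi_i).$$
- **Point values ($m=1$).** The polynomial $P_i$ is attached to the node $x_i$. We put $\xi_i=\frac12(x_i+x_{i+1})$, $\rho_i=1$ and
$$\delta_i=f_{i+1}-f_i,\qquad J_i=P_{i+1}(\xi_i)-P_i(\xi_i).$$

Let $L_i$ be the interpolant of degree less than $m$ at $x_i,\dots,x_{i+m-1}$. In both settings,
$$L_{i+1}-L_i=\delta_i\rho_i,\qquad J_i=\Big(\frac{P_{i+1}-P_i}{\rho_i}\Big)(\xi_i),\tag{3.1}$$
where the quotient is a polynomial. A procedure has the *sign property with constant $\lambda$* if, for all data, $J_i$ lies between $0$ and $\lambda\delta_i$.

Let $Q_s$ be the interpolant at $x_s,\dots,x_{s+p-1}$. The ENO candidates for $P_i$ are $Q_{i-n},\dots,Q_i$. Consecutive candidates share $p-1$ nodes, so
$$Q_{s+1}-Q_s=d_s\omega_s,\qquad \omega_s(x)=\prod_{k=s+1}^{s+p-1}(x-x_k),\qquad d_s=(x_{s+p}-x_s)f[x_s,\dots,x_{s+p}].\tag{3.2}$$
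This identity is also the starting point of [10]. On the unit mesh, $d_s=\Delta^pf_s/(p-1)!$, where $\Delta$ is the forward difference.

For $m=2$ and a uniform mesh, ENO-$p$ chooses a candidate as follows. Start with $s=i$. For $k=2,\dots,p-1$, replace $s$ by $s-1$ if $|\Delta^kf_{s-1}|<|\Delta^kf_s|$. The result is $P_i=Q_s$, and $r=i-s$ is the *stencil shift*.

### 3.2. A minmod procedure of arbitrary order

**Lemma 3.1.** *The polynomials $\omega_{i-n},\dots,\omega_i$ are linearly independent. The first $n$ of them form a basis of the polynomials of degree less than $p$ that vanish at $x_i,\dots,x_{i+m-1}$.*

*Proof.* We have $\omega_s(x_{s+p})\neq0$, while $\omega_{s'}(x_{s+p})=0$ for $i-n\le s<s'\le i$. This gives independence. The first $n$ polynomials lie in the stated space, which has dimension $n$. ∎

We may therefore expand the two extreme candidates as
$$Q_{i-n}=L_i+\sum_{s=i-n}^{i-1}a_{i,s}\,\omega_s,\qquad Q_i=L_i+\sum_{s=i-n}^{i-1}b_{i,s}\,\omega_s.\tag{3.3}$$
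The coefficients are linear in the data, and (3.2) gives $b_{i,s}-a_{i,s}=d_s$.

Let $\operatorname{clip}(y,c)$ be the projection of $y$ onto $[-c,c]$. For $\lambda\ge1$, define the symmetric, odd limiter
$$\varphi(a,b)=\mu-\operatorname{clip}(\lambda\mu,|\nu|),\qquad \mu=\frac{a+b}2,\quad \nu=\frac{b-a}2.$$
For $\lambda=1$ this is the minmod function. We define the procedure **MM-$p$** by
$$\boxed{\,P_i=L_i+\sum_{s=i-n}^{i-1}\varphi(a_{i,s},b_{i,s})\,\omega_s\,}\tag{3.4}$$

For $m=2$, $p=3$ and $\lambda=1$, this is the classical minmod reconstruction. Applying minmod to polynomial coefficients is familiar from moment limiters, which use the Legendre basis [2, 13]. Our results depend on the basis $\omega_s$, which is known in spline theory from Marsden's identity [5].

**Lemma 3.2.** *The limiter has the following properties.*

1. *$|\varphi(a,b)|\le\min(|a|,|b|)$.*
2. *If $(\lambda+1)|a|\le(\lambda-1)|b|$, then $\varphi(a,b)=a$.*
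3. *The function $\psi(A,d)=A+\varphi(-A,d-A)$ is non-decreasing and $\lambda$-Lipschitz in $A$. It takes values between $0$ and $d$, with $\psi(0,d)=0$ and $\psi(d,d)=d$.*

*Proof.* For the first two claims we may assume $\mu\ge0$. If $\lambda\mu\ge|\nu|$, then $\varphi=\min(a,b)$, which is the argument of smaller modulus. Otherwise $|\varphi|=\lambda\mu-\mu\le|\nu|-\mu=\min(|a|,|b|)$. This proves (1). The hypothesis of (2) gives $\lambda|a+b|\ge\lambda(|b|-|a|)\ge|a|+|b|$, so the first case applies. Claim (3) follows from
$$\psi(A,d)=\tfrac d2+\operatorname{clip}\big(\lambda(A-\tfrac d2),\tfrac{|d|}2\big).\qquad∎$$

## 4. MM-$p$ as a sign-preserving ReLU network

### 4.1. Architecture and accuracy

**Theorem 4.1.** *The map from $(f_{i-n},\dots,f_{i+p-1})$ to the coefficients of $P_i$ is a pure ReLU network without biases, with two hidden layers of width $4p-2m$. On a uniform mesh, in the variable $(x-x_i)/h$, its weights do not depend on $i$ or $h$.*

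*If $f\in C^p[x_{i-n},x_{i+p-1}]$ and $h$ is the largest mesh width in this interval, then on this interval*
$$|P_i-f|+h|P_i'-f'|\le C(p)\,h^p\,\|f^{(p)}\|_\infty.$$

*Proof.* We have
$$\varphi=(1-\lambda)\mu+(\lambda\mu-|\nu|)_+-(-\lambda\mu-|\nu|)_+ .$$
The last two terms form a soft threshold, like the operation $\star$ of [7]. Let $\mu_s,\nu_s$ belong to the pair $(a_{i,s},b_{i,s})$. The first layer consists of $(\pm\mu_s)_+$, $(\pm\nu_s)_+$ and $(\pm f_k)_+$ for $i\le k<i+m$. The second layer replaces $(\pm\nu_s)_+$ by $(\pm\lambda\mu_s-|\nu_s|)_+$ and passes on the other neurons. The polynomial (3.4) is linear in the second layer. Independence of $h$ follows from the homogeneity of $\varphi$.

By (3.3) and (3.4),
$$P_i=Q_{i-n}+\sum_{s=i-n}^{i-1}\psi(-a_{i,s},d_s)\,\omega_s.\tag{4.1}$$
Here $|\psi|\le|d_s|\le Ch\|f^{(p)}\|_\infty$ and $|\omega_s|+h|\omega_s'|\le Ch^{p-1}$. The estimate now follows from the standard one for $Q_{i-n}$. ∎

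The width is optimal up to a factor of four. In a network that reproduces polynomials of degree less than $p$, the first affine map is injective on a $p$-dimensional space and the last one has rank $p$. Both hidden layers therefore need at least $p$ neurons.

### 4.2. The sign property

The first lemma splits the jump of the data into positive parts. The second shows that each part moves the arguments of exactly one limiter.

**Lemma 4.2.** *There are numbers $w_{i,s}$ such that $\rho_i=\sum_{s=i-n}^iw_{i,s}\omega_s$ and*
$$\kappa_{i,s}:=w_{i,s}\,(\omega_s/\rho_i)(\xi_i)>0,\qquad\sum_{s=i-n}^i\kappa_{i,s}=1.$$
*On the unit mesh, $w_{s+k,s}=(-1)^{n-k}\binom nk/(p-1)!$.*

*Proof.* For $k,l\ge0$ put
$$B_{k,l}(x)=\prod_{j=i-k+1}^{i}(x-x_j)\prod_{j=i+m}^{i+m+l-1}(x_j-x).$$
Since $x_i<\xi_i<x_{i+m}$, we have $B_{k,l}(\xi_i)>0$. Moreover,
$$B_{k,l}=\frac{B_{k+1,l}+B_{k,l+1}}{x_{i+m+l}-x_{i-k}}.$$
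Applying this $n$ times writes $1=B_{0,0}$ as a combination of the $B_{k,n-k}$ with positive coefficients. Multiply by $\rho_i$ and use $\rho_iB_{k,n-k}=(-1)^{n-k}\omega_{i-k}$.

On the unit mesh, $B_{k,n-k}$ arises $\binom nk$ times. Each time, the denominators multiply to $m(m+1)\cdots(p-1)=(p-1)!$. ∎

Define $A_{i,s}=-a_{i,s}$ for $s<i\le s+n$, and extend this by $A_{s,s}=0$ and $A_{s+n+1,s}=d_s$. Write $\psi_{i,s}=\psi(A_{i,s},d_s)$.

**Lemma 4.3.** *For $i-n\le s\le i$ we have $A_{i+1,s}-A_{i,s}=w_{i,s}\delta_i$. Furthermore,*
$$P_{i+1}-P_i=\sum_{s=i-n}^i(\psi_{i+1,s}-\psi_{i,s})\,\omega_s.$$

*Proof.* We claim that for both $k=i$ and $k=i+1$,
$$L_k=Q_{i-n}+\sum_{s=i-n}^iA_{k,s}\omega_s,\qquad P_k=Q_{i-n}+\sum_{s=i-n}^i\psi_{k,s}\omega_s.$$
For $k=i$ these are (3.3) and (4.1), because $A_{i,i}=\psi_{i,i}=0$. For $k=i+1$, apply (3.3) and (4.1) at the index $i+1$. Then insert $Q_{i+1-n}=Q_{i-n}+d_{i-n}\omega_{i-n}$ and use $A_{i+1,i-n}=\psi_{i+1,i-n}=d_{i-n}$.

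Subtracting the formulas for $P_k$ gives the second assertion. Subtracting those for $L_k$ gives an expansion of $\delta_i\rho_i$. The first assertion follows by comparing it with Lemma 4.2, using Lemma 3.1. ∎

In particular, the coefficients in (3.4) are given by
$$a_{i,s}=-\sum_{j=s}^{i-1}w_{j,s}\delta_j,\qquad b_{i,s}=\sum_{j=i}^{s+n}w_{j,s}\delta_j.\tag{4.2}$$

We can now prove the main result.

**Theorem 4.4.** *For every order, every mesh and both $m=1$ and $m=2$, MM-$p$ has the sign property with constant $\lambda$.*

*Proof.* By Lemmas 3.2(3) and 4.3, there are $\theta_{i,s}\in[0,\lambda]$ with
$$\psi_{i+1,s}-\psi_{i,s}=\theta_{i,s}w_{i,s}\delta_i.\tag{4.3}$$
Equation (3.1) and Lemma 4.3 then give
$$J_i=\delta_i\sum_{s=i-n}^i\kappa_{i,s}\theta_{i,s}.\tag{4.4}$$
By Lemma 4.2, the sum is a convex combination of numbers in $[0,\lambda]$. ∎

A procedure whose jumps all vanish has the sign property trivially, but it produces no dissipation. The next result bounds the dissipation of MM-$p$ from below. The dissipation of ENO is studied in [14].

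**Corollary 4.5.** *With $\gamma_s=\sum_{i=s}^{s+n}w_{i,s}^2/\kappa_{i,s}$, we have*
$$\sum_i\delta_iJ_i\ge\frac1\lambda\sum_s\frac{d_s^2}{\gamma_s}.$$
*The sums run over $\mathbb Z$, or over one period in the periodic case. For cell averages on a uniform mesh, the right-hand side equals $\big(\lambda q\binom{2q-2}{q-1}\big)^{-1}\sum_s(\Delta^q\bar v_s)^2$.*

*Proof.* Summing (4.3) over $s\le i\le s+n$ gives $d_s=\sum_i\theta_{i,s}w_{i,s}\delta_i$. By the Cauchy–Schwarz inequality,
$$d_s^2\le\lambda\gamma_s\sum_i\kappa_{i,s}\theta_{i,s}\delta_i^2.$$
Divide by $\lambda\gamma_s$, sum over $s$ and use (4.4).

For $m=2$ on the unit mesh, $B_{k,l}(\xi_i)=k!\,l!$. Hence $\kappa_{i,s}=1/q$, $\gamma_s=q\binom{2q-2}{q-1}/(q!)^2$ and $d_s=\Delta^q\bar v_s/q!$. Other mesh widths follow by scaling. ∎

### 4.3. Non-oscillatory behaviour

In this subsection $m=2$ and the mesh is uniform with width $h$.

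**Theorem 4.6.** *For all data and all $\lambda\ge1$, MM-$p$ satisfies on $I_i$*
$$|P_i|\le\Big(1+\frac4\pi(1+\log p)\Big)\max_j|f_j|,\qquad|v_i-\bar v_i|\le(1+\log p)\max_j|\delta_j|,$$
*where the maxima run over the input of the network.*

*Proof.* See Appendix A. ∎

**Remark 4.7.** ENO satisfies no such bound. For $f_j=(-1)^j$ it selects $Q_0$ on $I_0$. Newton's formula and $\big|\binom{1/2}k\big|\ge\frac14k^{-3/2}$ give
$$|Q_0(x_0+h/2)|=\sum_{k=2}^{p-1}\Big|\binom{1/2}k\Big|\,2^k\ge2^{p-3}p^{-3/2}.$$
This is not caused by ties, since the same stencil is selected for $f_j=(-t)^j$ with $0<t<1$.

Next, let $f$ be of class $C^p$ on either side of a point $z$, with bounded derivatives up to order $p$, and let $f(z)=f(z+)$. We write $[f]$ and $[f']$ for the jumps at $z$. We say that the procedure has *full order* on $I_i$ if $|P_i-f|+h|P_i'-f'|\le Ch^p$ there.

**Theorem 4.8.** *Let $\lambda>1$. There are $C,K,h_0>0$, depending on $f$, $p$ and $\lambda$, such that the following holds for $h<h_0$.*

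1. *Let $[f]\ne0$ and $x_{j_0}<z\le x_{j_0+1}$. Then MM-$p$ has full order on every $I_i$ with $i\ne j_0$, and $P_{j_0}$ is monotone on $I_{j_0}$. Consequently, on a union of mesh intervals of bounded length, the total variation of the interpolant exceeds that of $f$ by at most $O(h^{p-1})$.*
2. *Let $[f]=0$ and $[f']\ne0$. Suppose that $z$ is a node, or that its distance from $x_0+\frac h{p-1}\mathbb Z$ is at least $Kh^2$. Then MM-$p$ has full order on every $I_i$ whose interior does not contain $z$.*

*Proof.* See Appendix B. ∎

Part (2) concerns a jump of $v=f'$. The positions that it excludes make up a fraction $O(h)$ of a cell. The ranges of $\lambda$ in Theorems 4.4 and 4.8 cannot be enlarged by any procedure.

**Proposition 4.9.** *Let a reconstruction from cell averages satisfy $|J_i|\le\lambda|\delta_i|$. Apply it to $v(x)=\operatorname{sign}(x)-2x$ with $x_j=jh$ and $h<1$. Then one of the two reconstructed limits at $0$ has error at least $1-\lambda+\lambda h$. In particular, the reconstruction is inconsistent there if $\lambda<1$, and at most first-order accurate if $\lambda=1$.*

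*Proof.* The jump of $v$ at $0$ is $2$, whereas $|J_{-1}|\le\lambda\delta_{-1}=\lambda(2-2h)$. ∎

## 5. ENO as a shallow ReLU network

We now determine what one hidden layer can do, first for regression and then for classification. The mesh is uniform, and the networks may have any width and any biases.

### 5.1. Regression

The following barrier is in the spirit of Godunov's theorem [8]. By (2.1), the odd part of a shallow network is linear on small data, so the network inherits the limitations of linear schemes.

**Theorem 5.1.**

1. *Let $F$ be a shallow network, independent of $h$, that predicts $f(h/2)$ from $(f(jh))_{|j|\le N}$. Suppose that $F$ is exact on all step data whose jump is not between $j=0$ and $j=1$. Then its error is not $o(h^2)$ for at least one of the functions $\pm x$, $\pm x^2$.*
2. *Let the polynomials $P_i$ be computed by shallow networks that reproduce polynomials of degree at most $m$ and satisfy $\delta_iJ_i\ge0$. Then $J_i=0$ for all sufficiently small data.*

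*Proof.* (1) For small $\eta$ we have $\ell_0(\eta)=\frac12(F(\eta)-F(-\eta))$. Hence $\ell_0$ vanishes on the steps $\mathbb 1_{j\ge k}$ with $k\ge2$ and $\mathbb 1_{j\le k}$ with $k\le-1$. It follows that $\ell_0(\eta)=c\,\eta_0+c'\eta_1$. An error $o(h^2)$ for $\pm x$ forces $c'=\frac12$, and an error $o(h^2)$ for $\pm x^2$ forces $c'=\frac14$.

(2) The jump $J_i$ is a shallow network in the data with $J_i(0)=0$. Write $J_i=\ell_0+e_0$ near $0$. Adding the inequalities $\delta_iJ_i\ge0$ at $\eta$ and $-\eta$ gives $\delta_i(\eta)\ell_0(\eta)\ge0$, so $\ell_0$ is a multiple of $\delta_i$. Exactness on small multiples of $\pm x^m$ shows that this multiple is zero. Thus $\delta_iJ_i$ is both odd and non-negative near $0$. It vanishes there, and so does $J_i$ by continuity. ∎

For $m=2$, MM-$p$ reproduces quadratics, and it is exact on the step data in (1) by Lemma 3.2(1). Its jumps do not vanish on all small data, by Corollary 4.5. Its depth is therefore optimal.

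### 5.2. Stencil selection

**Theorem 5.2.** *For $p=3$ and $p=4$, the ENO-$p$ stencil shift is computed exactly by a shallow classifier. For $p=4$, 28 hidden neurons suffice.*

*For $p\ge5$, every shallow classifier disagrees with ENO-$p$ on a subset of $[-1,1]^{2p-2}$ of positive measure, while two hidden layers suffice for exact agreement.*

*Proof.* The case $p=3$ is in [7, Section 4]. For every $p$, [7, Theorem 4.1] provides a ReLU classifier that computes the shift exactly, and Theorem 2.1 reduces it to two hidden layers. It remains to construct the network for $p=4$ and to prove the lower bound. We take $i=0$.

**Step 1: a shallow test for equal signs.** Define the even, symmetric function
$$\begin{aligned}W(a,b,c)={}&|a+b+c|+|a+b-c|+|a-b+c|+|-a+b+c|\\&-2|a-b|-2|b-c|-2|c-a|.\end{aligned}$$
If $M$ is the largest of $|a|,|b|,|c|$ and $S$ is the sum of the other two, the first line equals $2M+2\max(M,S)$.

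For $a\ge b\ge c\ge0$, this gives $W=4c+2(b+c-a)_+$. For $a\ge b\ge0>c$, the first line is at most $4\max(a,|c|)+2\min(a,|c|)$ and the second equals $-4(a+|c|)$. Hence $W\le-2\min(a,|c|)$ in that case.

It follows that $W>0$ if the arguments are all positive or all negative, that $W<0$ if two of them have strictly opposite signs, and that $W=0$ otherwise.

**Step 2: the case $p=4$.** Put $y=\Delta^2f_0+\Delta^2f_{-1}$ and $t_j=\Delta^3f_j$. The first ENO comparison moves left exactly when $yt_{-1}>0$. Therefore $r=2$ exactly when $yt_{-1}>0$ and $|t_{-2}|<|t_{-1}|$. Likewise, $r=0$ exactly when $yt_{-1}\le0$ and $|t_0|\le|t_{-1}|$. Set
$$F_0=W(-y,\,t_{-1}+t_0,\,t_{-1}-t_0),\qquad F_1=0,\qquad F_2=W(y,\,t_{-1}+t_{-2},\,t_{-1}-t_{-2}).$$
By Step 1, $F_0\ge0$ if and only if $r=0$, and $F_2>0$ if and only if $r=2$. Hence $r=\min\operatorname{argmax}_jF_j$, including at ties. The 14 absolute values take 28 neurons.

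**Step 3: two patterns of ENO-$p$ for $p\ge5$.** Let $k=p-3$, and put
$$g_j=\Delta^{k+1}f_j,\qquad\alpha=g_{-1}-g_{-2},\qquad\beta=g_0-g_{-1}.$$
Let $U$ be the open cone of data for which

- $|\Delta^lf_{-1}|>|\Delta^lf_0|$ for $2\le l<k$,
- $g_{-2},g_{-1},g_0>0$,
- $|\Delta g_{-3}|>|\alpha|$ and $|\Delta g_0|>|\beta|$.

Let $U^+$ and $U^-$ be the parts of $U$ where $|\Delta^kf_0|-|\Delta^kf_{-1}|$ is positive and negative, respectively.

Both parts meet the subspace $Z=\{\alpha=\beta=0\}$. To see this, take $f_0=\dots=f_{k-1}=0$, and prescribe $\Delta^kf_j=j+\frac12\pm\frac14$ for $-2\le j\le1$ and $\Delta^kf_{-3}=\Delta^kf_2=0$.

On $U$, the algorithm reaches its last three comparisons with $s=0$. On $U^+$ it first moves to $s=-1$. If $\alpha>0$, it moves to $s=-2$ and stays there. Otherwise it ends at $s=-2$ exactly when $|\alpha|<|\beta|$.

On $U^-$ it first stays at $s=0$. If $\beta>0$, it moves to $s=-1$ and then ends at $s=-2$ exactly when $|\alpha|<|\beta|$. Otherwise it ends at $s=-1$.

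Thus $r\in\{1,2\}$ on both sets, and
$$r=2\iff\alpha>-|\beta|\quad\text{on }U^+,\qquad r=2\iff\beta>|\alpha|\quad\text{on }U^-.\tag{5.1}$$

**Step 4: the two patterns are incompatible.** Suppose that a shallow classifier $F$ agrees with ENO-$p$ almost everywhere in the cube, and put $\Phi=F_2-F_1$. Then $\Phi>0$ almost everywhere on $\{r=2\}$, and $\Phi\le0$ almost everywhere on $\{r=1\}$.

Choose $y^\pm\in U^\pm\cap Z$ in the open cube, avoiding all neuron hyperplanes that do not contain $Z$. In (2.1), the even part $e$ of $\Phi$ is then the same at $y^+$ and at $y^-$, and it depends only on $(\alpha,\beta)$. By (5.1) and continuity, $\Phi$ vanishes on $Z$ near $y^\pm$. So the linear parts $\ell^\pm$ also depend only on $(\alpha,\beta)$, and near $y^\pm$ we have $\Phi=\Phi^\pm:=\ell^\pm+e$.

Let $\eta$ be $(1,1)$ or $(1,-1)$. Both $\eta$ and $-\eta$ lie in $\{\beta\le|\alpha|\}$, so
$$2e(\eta)=\Phi^-(\eta)+\Phi^-(-\eta)\le0.$$
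Both also lie in $\{\alpha\ge-|\beta|\}$, so $\Phi^+(\eta)$ and $\Phi^+(-\eta)$ are non-negative. Their sum is again $2e(\eta)$. Hence both vanish, and $\ell^+(\eta)=0$.

The two choices of $\eta$ span the plane, so $\ell^+=0$ and $\Phi^+$ is even. But $\Phi^+\le0$ on $\{\alpha<-|\beta|\}$, while $\Phi^+>0$ almost everywhere on $\{\alpha>|\beta|\}$. This is a contradiction. ∎

By passing to the primitive, we see that the stencil selection of ENO reconstruction from cell averages is shallow exactly up to order three.

## 6. Applications

We record two consequences for conservation laws on a uniform periodic mesh.

### 6.1. Entropy stable schemes

Consider the scalar TeCNO scheme [9],
$$h\,\dot u_i=-(G_i-G_{i-1}),\qquad G_i=\widetilde G_i-\tfrac D2J_i.$$
Here $D>0$ is constant, $\widetilde G$ is a locally Lipschitz flux that conserves the entropy $u^2/2$, and $J_i$ is computed by MM-$p$ with $m=1$. By Corollary 4.5,
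$$\frac{d}{dt}\,\frac h2\sum_iu_i^2=-\frac D2\sum_i\delta_iJ_i\le-\frac{c(p)D}\lambda\sum_i(\Delta^pu_i)^2,\qquad c(p)>0.$$
The right-hand side of the scheme is locally Lipschitz, which is not the case with ENO. The scheme therefore has a unique global classical solution.

Now consider an explicit diffusion step $u_i\mapsto u_i+\tau(J_i-J_{i-1})$. If $0\le2\tau\lambda\le1$, then by (4.4) this step multiplies $u$ by a symmetric stochastic matrix that depends on $u$. It obeys the maximum principle and increases no convex entropy. The restriction on $\tau$ is independent of the order. For ENO, the same argument requires the constants in the second row of Table 1 in place of $\lambda$.

| Order of reconstruction | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| ENO, cell averages [10] | 2 | 10/3 | 16/3 | 128/15 | 208/15 |
| ENO, point values [10] | 2 | 3.5 | 6 | 10.375 | 18.25 |
| MM with $\lambda=1$, both settings | 1 | 1 | 1 | 1 | 1 |

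*Table 1. Bounds on $J_i/\delta_i$. The ENO values are for uniform meshes. The MM values hold on every mesh.*

### 6.2. A third-order finite volume scheme

For $m=2$ and $p=4$, put
$$\sigma_i^-=\varphi(\delta_{i-1},\,2\delta_i-\delta_{i+1}),\qquad\sigma_i^+=\varphi(2\delta_{i-1}-\delta_{i-2},\,\delta_i).$$
Formulas (3.4) and (4.2) give the interface values
$$v_i(x_i)=\bar v_i-\tfrac13\sigma_i^--\tfrac16\sigma_i^+,\qquad v_i(x_{i+1})=\bar v_i+\tfrac16\sigma_i^-+\tfrac13\sigma_i^+.$$
For $v_t+v_x=0$, the semi-discrete upwind scheme with flux $v_i(x_{i+1})$ is stable in $\ell^2$ without added diffusion. Indeed, summation by parts, Lemma 3.2(1) and the Cauchy–Schwarz inequality give
$$\frac d{dt}\,\frac h2\sum_i\bar v_i^2=\sum_i\delta_i\big(\tfrac16\sigma_i^-+\tfrac13\sigma_i^+-\tfrac12\delta_i\big)\le\frac16\sum_i\big(|\delta_i\delta_{i-1}|-\delta_i^2\big)\le0.$$

## 7. Discussion

The sign property at arbitrary order does not require a discontinuous choice of stencil. A pure ReLU network with two hidden layers and $O(p)$ neurons has it on every mesh, with the optimal jump constant. Two hidden layers are also necessary, both for such a network and for the ENO stencil selection from order five onwards.

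The construction has limits. MM-$p$ is not designed to resolve a singularity inside its cell, as ENO-SR does. For the corner positions excluded in Theorem 4.8(2), we prove only an $O(h^2)$ interpolation error in the nearby intervals. By (4.1), $P_i$ lies in the parallelepiped spanned by the differences of consecutive candidates, but it need not be a convex combination of the candidates. We report no numerical experiments, so the practical resolution of the schemes remains to be tested. We also do not know whether the $\ell^2$ stability of Section 6.2 persists at higher orders.

## References

1. B. Biswas and R. K. Dubey. Low dissipative entropy stable schemes using third order WENO and TVD reconstructions. *Adv. Comput. Math.*, 2018.
2. R. Biswas, K. D. Devine and J. E. Flaherty. Parallel, adaptive finite element methods for conservation laws. *Appl. Numer. Math.*, 1994.
3. F. Brunck, C. Hertrich, K. Ruess, J. Stade and A. Yehudayoff. Two ReLU layers is all you need. arXiv:2610.28587.
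4. P. Charles and D. Ray. Learning WENO for entropy stable schemes to solve conservation laws. arXiv:2403.14848.
5. C. de Boor. *A Practical Guide to Splines*. Revised edition, Springer, 2001.
6. T. De Ryck. Master's thesis, ETH Zürich, 2020. doi:10.3929/ethz-b-000397533.
7. T. De Ryck, S. Mishra and D. Ray. On the approximation of rough functions with deep neural networks. arXiv:1912.06732.
8. S. K. Godunov. A difference method for numerical calculation of discontinuous solutions of the equations of hydrodynamics. *Mat. Sb.*, 1959.
9. U. S. Fjordholm, S. Mishra and E. Tadmor. Arbitrarily high-order accurate entropy stable essentially nonoscillatory schemes for systems of conservation laws. *SIAM J. Numer. Anal.*, 2012.
10. U. S. Fjordholm, S. Mishra and E. Tadmor. ENO reconstruction and ENO interpolation are stable. *Found. Comput. Math.*, 2013. arXiv:1112.1131.
11. U. S. Fjordholm and D. Ray. A sign preserving WENO reconstruction method. *J. Sci. Comput.*, 2016.
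12. A. Harten, B. Engquist, S. Osher and S. R. Chakravarthy. Uniformly high order accurate essentially non-oscillatory schemes, III. *J. Comput. Phys.*, 1987.
13. L. Krivodonova. Limiters for high-order discontinuous Galerkin methods. *J. Comput. Phys.*, 2007.
14. Z. Li and K. Wu. Structure of ENO entropy dissipation: parity dichotomy for the ENO–TV conjecture and shift cohomology. arXiv:2607.19283.
15. P. K. Pandey and R. K. Dubey. Sign stable arbitrary high order reconstructions for constructing non-oscillatory entropy stable schemes. *Appl. Math. Comput.*, 2023.
16. J. P. Zimmermann. Two hidden layers suffice: the caterpillar net. arXiv:2610.26795.

## Appendix A. Proof of Theorem 4.6

Both estimates are invariant under scaling of the mesh, so we take $h=1$. Then $\delta_j=\Delta^2f_j$ and $n=p-2$. For $1\le k\le n$, let $s=i-k$ and $c_k=\min\big\{\binom n{k-1},\binom nk\big\}$.

**Step 1: bounds on the basis.** By the reflection formula for the gamma function, we have for $t\in[0,1]$ that
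$$\pm\omega_s(x_i+t)=\frac{\sin\pi t}\pi\,g(t),\qquad g(t)=\Gamma(k+t)\,\Gamma(n+2-k-t).$$
The function $g$ is log-convex, and $\max\{g(0),g(1)\}=n!/c_k$. Hence $\pi|\omega_s|\le n!/c_k$ on $I_i$.

Put $u=g'(t)/g(t)$. Log-convexity gives $g(1)\ge g(t)e^{u(1-t)}$ and $g(0)\ge g(t)e^{-ut}$. Since $\sin(\pi t)/\pi\le\min(t,1-t)$, we obtain
$$|\omega_s'(x_i+t)|\le g(t)\big(1+|u|\min(t,1-t)\big)\le n!/c_k.$$
Combining these bounds with Lemma 3.2(1) and (4.2), we find on $I_i$ that
$$\max\{\pi|P_i-L_i|,\,|P_i'-L_i'|\}\le\frac1{n+1}\sum_{k=1}^n\frac1{c_k}\min\Big\{\sum_{l=0}^{k-1}\binom nl|\delta_{i-k+l}|,\ \sum_{l=k}^n\binom nl|\delta_{i-k+l}|\Big\}.\tag{A.1}$$

**Step 2: summation.** Let $M=\max_j|\delta_j|$. For $k\le(n+1)/2$ we have $c_k=\binom n{k-1}$, and
$$\binom n{l-1}\Big/\binom nl\le\frac{k-1}{n-k+2}\qquad\text{for }1\le l<k.$$
Summing a geometric series gives
$$\frac1{c_k}\sum_{l=0}^{k-1}\binom nl\le\frac{n-k+2}{n-2k+3}\le\frac{n+1}{n-2k+3}.$$
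The remaining $k$ are covered by the symmetry $k\mapsto n+1-k$, using the second sum in the minimum. Since $\frac2l\le\frac1l+\frac1{l-1}$, the right-hand side of (A.1) is at most
$$M\sum_{1\le k\le(n+1)/2}\frac2{n-2k+3}\le M\sum_{l=1}^{n+1}\frac1l\le M(1+\log p).$$
As $L_i'=\bar v_i$, this is the second estimate. The first follows from $M\le4\max_j|f_j|$ and $|L_i|\le\max_j|f_j|$ on $I_i$. ∎

## Appendix B. Proof of Theorem 4.8

We compute $\delta_j$, $a_{i,s}$, $b_{i,s}$, $d_s$ and $\omega_s$ in the variable $x/h$. On a stencil that lies on one side of $z$, second differences are then $O(h^2)$ and $p$-th differences are $O(h^p)$.

**Reduction.** Let $I_i$ be an interval on which full order is claimed, and suppose that it lies to the left of $z$. The other side is symmetric, with $Q_i$ and $b_{i,s}$ in place of $Q_{i-n}$ and $a_{i,s}$.

The stencil of $Q_{i-n}$ lies in the left smooth piece. So $Q_{i-n}$ has full order on $I_i$, and (4.2) gives $a_{i,s}=O(h^2)$. By Lemma 3.2(1), this already yields $|P_i-f|=O(h^2)$ on $I_i$ for every position of $z$. Furthermore,
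$$P_i-Q_{i-n}=\sum_{s=i-n}^{i-1}\big(\varphi(a_{i,s},\,a_{i,s}+d_s)-a_{i,s}\big)\,\omega_s.$$

If $x_s,\dots,x_{s+p}$ lie in the left piece, the coefficient of $\omega_s$ has modulus at most $|d_s|=O(h^p)$. Since $\lambda>1$, Lemma 3.2(2) provides a constant $K_0$ such that the coefficient is zero whenever $|d_s|\ge K_0h^2$. It suffices to verify this inequality when the nodes $x_s,\dots,x_{s+p}$ cross $z$.

**Case 1: a jump.** For a crossing stencil we have $s\le j_0<s+p$, and
$$(p-1)!\,|d_s|=\binom{p-1}{j_0-s}\,|[f]|+O(h).$$
This proves full order on $I_i$ for small $h$.

For $i=j_0$ we have $\delta_{i-1}=[f]+O(h)$ and $\delta_i=-[f]+O(h)$, and all other $\delta_j$ are $O(h^2)$. The $k$-th minimum in (A.1) is therefore $c_k|[f]|+O(h)$. Hence, on $I_i$,
$$|P_i'-L_i'|\le\frac n{n+1}\,|[f]|+O(h),\qquad L_i'=[f]+O(h).$$
So $P_i$ is monotone there for small $h$, and its variation on $I_i$ is at most that of $f$. On each of the other $O(1/h)$ intervals, the variation exceeds that of $f$ by at most $O(h^p)$.

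**Case 2: a corner.** For a crossing stencil, write $z=x_{s+l+1}+th$ with $0\le l\le n$ and $0\le t<1$. On this stencil, $f$ is the sum of an affine function, the function $[f'](x-z)_+$ and a term $O(h^2)$. The only second differences of $(x-z)_+$ that can be non-zero are $(1-t)h$ and $th$, at the indices $s+l$ and $s+l+1$. Therefore
$$\begin{aligned}(p-1)!\,|d_s|&=h\,|[f']|\,\Big|(1-t)\binom nl-t\binom n{l+1}\Big|+O(h^2)\\&=h\,|[f']|\binom{n+1}{l+1}\Big|\frac{l+1}{p-1}-t\Big|+O(h^2).\end{aligned}$$
The last factor is at least $1/(p-1)$ if $z$ is a node, and at least $Kh$ under the distance hypothesis. For $K$ large and $h$ small, we obtain $|d_s|\ge K_0h^2$ in both situations. ∎
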